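# Which filters keep constrained path queries linear?

Claude

*Autonomous unpublished manuscript*

**Abstract.** CPSPARQL lets a path expression test the terms it visits with a graph pattern and a filter. Alkhateeb and Euzenat state that its fragment cpSPARQL can be evaluated in time $O(|G|\times|R|)$. With the filter `?x = ?y`, this bound would give linear-time triangle detection. We determine which filters do allow it.

We consider connected constraints that share no variable with the rest of the query, in the worst case over the path expressions they contain. Filters read the values of terms, and distinct terms may have the same value. When values are read through finitely many unit-cost tests, a tree-shaped constraint can be evaluated in linear time if and only if its filter has induced matchings of bounded size across each triple pattern. This holds unconditionally and for every filter. All other satisfiable constraints, including cyclic ones, are at least as hard as a batch of reachability queries.

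For filters in linear integer arithmetic, we prove a decidable trichotomy. On $w$-bit numbers, the largest induced matching is bounded, or lies between $\Omega(w)$ and $w^{O(1)}$, or has size $2^{\Omega(w)}$. For tree-shaped constraints on a word RAM with numbers of logarithmic length, the three cases give linear time, quasi-linear time, and hardness for batch reachability.

**Keywords:** RDF, CPSPARQL, cpSPARQL, constrained regular expression, filter, induced matching, Presburger arithmetic.

## 1 Introduction

RDF graphs are commonly queried by following paths. The nested regular expressions of nSPARQL describe such paths, and an expression $R$ can be evaluated over a graph $G$ in time $O(|G|\times|R|)$ [2]. They cannot inspect the values met on the way.

CPSPARQL adds this ability through constraints, which combine a graph pattern with a SPARQL filter. Its fragment cpSPARQL allows one triple pattern $\langle ?x,R,?y\rangle$ per constraint, with a filter on both variables. Alkhateeb and Euzenat state that cpSPARQL retains the bound of nSPARQL [1, Theorem 3], and they expect larger fragments to retain it too.

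Their proof treats a filter on two variables only when these are joined by a single step. Longer paths raise a real difficulty: three steps and the filter `?x = ?y` detect triangles (Example 1). Yet `?x < ?y` is harmless over any path, since it is enough to remember the largest reachable value. We therefore ask *which filters can be carried along a path in linear time*.

The answer depends on one combinatorial quantity, the size of the induced matchings of the filter. For the constraints defined in Section 2, we show that:

- tree-shaped constraints with bounded induced matchings can be nested and negated freely within the bound $O(|G|\times|R|)$, and no other tree-shaped constraint meets this bound when values are accessed through tests (Section 3);
- for linear arithmetic, induced matchings grow in one of three ways, and one can decide which (Section 4.1);
- on a word RAM, this separates quasi-linear constraints from those that are as hard as batch reachability (Section 4.2).

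For instance, "reaches a larger value" is linear, "reaches a value within a factor of four" is quasi-linear, and "reaches a value within four units" is hard.

Earlier work gives fast algorithms for particular filters, such as disequalities [4] and comparisons [5]. We know of no earlier criterion that covers all filters, nor of an earlier form of the trichotomy.

**Outline.** Section 2 presents the language and its evaluation problem. Section 3 deals with arbitrary filters and Section 4 with linear arithmetic. We discuss related work in Section 5 and conclude in Section 6. Proofs are in Appendix A.

## 2 Constrained regular expressions

An RDF graph $G$ is a finite set of triples, and $|G|$ is their number. Its terms are identified by integers. Each term $u$ also has a *value* $val(u)$ in a set $D$. This may be the term itself, the number denoted by a literal, or the tuple of single-valued attributes of a resource. Our upper bounds hold for every valuation. Our lower bounds may give the same value to distinct terms, except where we say otherwise.

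### 2.1 Syntax

We separate the pattern and filter of a constraint from the path expressions occurring in it.

**Definition 1 (Template).** A *template* $\Theta=(T,x,K)$ consists of:

- a finite directed multigraph $T$ on a set $Z$ of variables, with at least one edge, and connected when directions are ignored;
- a head variable $x\in Z$;
- a nonempty filter $K\subseteq D^Z$.

It is *tree-shaped* if $T$, with directions ignored, is a tree. An *instance* of $\Theta$ chooses an expression $R_e$ for each edge $e$. It is the constraint with head $x$, filter $K$, and a triple pattern $\langle y,R_e,z\rangle$ for each $e=(y,z)$.

**Definition 2 (Expressions over templates).** For a finite set $\mathcal F$ of templates, $L(\mathcal F)$ is given by

$$R ::= axis \mid axis{::}a \mid axis{::}[\psi] \mid axis{::}[\neg\psi] \mid R/R \mid R|R \mid R^*,$$

where $\psi$ is an instance of a template of $\mathcal F$ with expressions from $L(\mathcal F)$.

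The variables of a constraint are local to it. The closed-bracket constraints of cpSPARQL are instances of templates with one edge and two variables. A constant object $c$ is expressed by appending `self::c` to the path. Negation is an addition to [1], and provides universal constraints.

### 2.2 Semantics

Each step relates two terms and tests a third. For a triple $\langle s,p,o\rangle$ of $G$:

- `next` goes from $s$ to $o$ and tests $p$;
- `edge` goes from $s$ to $p$ and tests $o$;
- `node` goes from $p$ to $o$ and tests $s$.

Inverse axes go backwards. The axis `self` stays at a term of $G$ and tests it. The tested term must equal $a$, satisfy $\psi$, or fail $\psi$, according to the form of the step. Composition, union and star then define a binary relation $[\![R]\!]_G$.

**Definition 3 (Satisfied constraint).** A term $u$ *satisfies* an instance of $\Theta$ if there is a map $\mu$ from $Z$ to the terms of $G$ such that $\mu(x)=u$, $val\circ\mu\in K$, and $\langle\mu(y),\mu(z)\rangle\in[\![R_e]\!]_G$ for every edge $e=(y,z)$.

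### 2.3 The evaluation problem

The set $\mathcal F$ is fixed, and the constants in our bounds depend on it.

**Problem:** Evaluation of $L(\mathcal F)$
**Input:** A graph $G$ with its values, an expression $R\in L(\mathcal F)$, and a term $u$.
**Output:** All $u'$ such that $\langle u,u'\rangle\in[\![R]\!]_G$.

Our reference for hardness is the following problem.

**Problem:** Batch reachability
**Input:** A digraph with at most $m$ vertices and $m$ arcs, and at most $m$ pairs $(s_i,t_i)$ of vertices.
**Output:** For each $i$, whether $t_i$ is reachable from $s_i$.

With four layers of vertices, it detects triangles in graphs with $\Theta(m)$ edges. With three, it multiplies Boolean matrices with $\Theta(m)$ entries. It is a standard hypothesis that triangle detection has no $m^{1+o(1)}$-time algorithm [3].

**Example 1 (Triangles in cpSPARQL).** Encode a simple graph by `e`-triples in both directions. Link a source to every vertex by `go`, and every vertex to a sink by `end`. The cpSPARQL expression

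```
next::go / self::[?x: {<?x, next::e/next::e/next::e, ?y>
                       FILTER(?x = ?y)}] / next::end
```

relates the source to the sink exactly when there is a triangle. Hence Theorem 3 of [1], as stated, would give triangle detection in linear time.

## 3 Evaluating constraints with arbitrary filters

### 3.1 The width of a template

**Definition 4 (Induced matching).** An *induced matching* of a relation $K\subseteq A\times B$ is a sequence $(a_1,b_1),\dots,(a_n,b_n)$ such that $(a_i,b_j)\in K$ if and only if $i=j$. We write $im(K)$ for the supremum of their lengths.

**Definition 5 (Cut, width).** In a tree-shaped template, deleting an edge $e$ splits the variables into the *head side* and the *far side*. The *cut* $K_e$ is the filter, read as a relation between assignments of the two sides. The *width* of the template is $\max_e im(K_e)$. A template that is not tree-shaped has infinite width.

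### 3.2 The linear-time criterion

In [1], evaluating a filter costs one unit of time. We make this cost model precise, and let the algorithm choose its own auxiliary filters.

**Definition 6 (Test algorithm).** A *test algorithm* is a deterministic word RAM program together with a finite list of arbitrary relations on $D$. It has full access to the triples and the expression. It learns about values only by asking, at unit cost, whether a listed relation holds for the values of given terms. It must be correct for every valuation.

**Theorem 1 (Linear-time criterion).**

**(a)** If every template of $\mathcal F$ has finite width, a test algorithm evaluates $L(\mathcal F)$ in time $O(|G|\times|R|)$.

**(b)** If $\Theta$ has infinite width, there is a fixed $R\in L(\{\Theta\})$ with the following property. Any test algorithm evaluating $R$ in time $F(|G|)$, with $F$ nondecreasing, yields an ordinary word RAM algorithm for batch reachability in time $O(m+F(O(m)))$.

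**(c)** If this $\Theta$ is also tree-shaped, any test algorithm evaluating $R$ makes $\Omega(|G|\log|G|)$ tests on an infinite family of inputs.

Thus a tree-shaped template has a linear-time test algorithm if and only if its width is finite. No complexity hypothesis is involved, and the filter need not even be computable. For (a), the auxiliary tests ask whether one tuple of values is redundant given a bounded number of others. Section 4.2 implements them for linear arithmetic.

### 3.3 Templates of finite width

**Proposition 1 (Comparisons and disequalities).** Let $K(a,b)$ be a conjunction of conditions on $a$ alone, conditions on $b$ alone, at most one comparison $f(a)<g(b)$ in a linear order, and $q$ disequalities $f_l(a)\ne g_l(b)$. Then $im(K)\le 2^q$. Moreover, $im(K\cup K')\le im(K)+im(K')$ for all relations $K,K'$.

So each triple pattern of a tree-shaped constraint may be crossed by one comparison and any fixed number of disequalities.

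**Example 2 (Routes).** "This city reaches a larger city in another country" has width at most 2. "This city reaches a city that is both larger and richer" has infinite width, because the pairs $a=(i,n-i)$, $b=(i+1,n-i+1)$ form an induced matching.

**Example 3 (Universal constraints).** "Every reachable value equals the current one" is the negation of a constraint with filter $\neq$, so it is linear. "Every reachable value differs from the current one" is the negation of a constraint with filter $=$. Over an infinite domain, it is as hard as batch reachability.

## 4 Filters in linear arithmetic

We now take $D=\mathbb Z^d$. A filter is *linear* if it is a Boolean combination of linear inequalities with integer coefficients.

### 4.1 Growth of induced matchings

The induced matchings of a linear filter may be unbounded and yet need very large numbers. Let $h_K(w)$ be the maximum length of an induced matching of $K$ whose entries have absolute value below $2^w$.

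**Theorem 2 (Trichotomy).** Let $K\subseteq\mathbb Z^{d_1}\times\mathbb Z^{d_2}$ be a Boolean combination of $r$ linear inequalities. Exactly one of the following holds:

1. $K$ is *bounded*: $h_K(w)=O(1)$.
2. $K$ is *intermediate*: $h_K(w)=\Omega(w)$ and $h_K(w)=O(w^r)$.
3. $K$ is *exponential*: $h_K(w)=2^{\Omega(w)}$. In this case, an induced matching of length $n$ with entries of size $n^{O(1)}$ can be computed in time $O(n)$.

Given the formula, with the dimensions as part of the input, it is NP-complete to decide whether $K$ is unbounded, and NP-complete to decide whether $K$ is exponential.

Every positive integer occurs as an exponent in the intermediate case.

**Proposition 2 (Intermediate filters).** For vectors $a,b$ of $s$ positive integers, let $W_s(a,b)$ hold if all ratios $a_l/b_l$ lie in $[\frac12,2]$, or some ratio lies in $[\frac14,\frac12]\cup[2,4]$. Then $h_{W_s}(w)=\Theta(w^s)$.

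The filter $W_1$ says that two positive numbers agree within a factor of four. In contrast, $|a-b|\le4$ is exponential, as the pairs $(5i,5i)$ show.

### 4.2 Complexity of evaluation

Here algorithms run on an ordinary word RAM, with full access to the numbers.

**Theorem 3 (Evaluation with linear filters).** Assume that filters are linear and that values have $O(\log|G|)$ bits.

**(a)** If all templates of $\mathcal F$ are tree-shaped and no cut is exponential, $L(\mathcal F)$ can be evaluated in time $|G|\times|R|\times\log^{O(1)}|G|$. If all cuts are bounded, the time is $O(|G|\times|R|)$.

**(b)** If $\Theta$ has an exponential cut or is not tree-shaped, batch reachability reduces in linear time to the evaluation of a fixed $R\in L(\{\Theta\})$.

**(c)** Suppose that every template of $\mathcal F$ has one edge and two variables. If batch reachability can be solved in time $O(m^\gamma)$, with $\gamma\ge1$, then $L(\mathcal F)$ can be evaluated in time $(|G|\times|R|)^\gamma\log^{O(1)}|G|$.

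For the constraints of cpSPARQL, this leaves two possibilities. A linear filter either allows quasi-linear evaluation, or has the same time exponent as batch reachability. When $d=1$, the reduction in (b) for these constraints works with integer literals standing for themselves, so it needs no repeated values.

## 5 Related work

The product of a graph with an automaton, with nested tests evaluated first, is the algorithm of [2] and [1]. Casel and Schmid [9] give fine-grained lower bounds for regular path queries, including reductions from triangle detection. Abo Khamis et al. [8] propagate bounded lists through the product graph to evaluate acyclic conjunctive path queries. These last two works do not consider filters on values.

Keeping a few representative partial solutions goes back to Monien [6]. Koutris et al. [4] use this idea for conjunctive queries with disequalities, and their projection operator is the closest predecessor of our algorithm. The bound on representatives by induced matchings is known from graph width parameters [7]. Wang and Yi [5] treat conjunctive queries with comparisons over stored relations. Theorem 1 extends the representative method to arbitrary filters across paths and proves a converse.

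XPath with equality tests on data has linear data complexity on trees [10]. On graphs, polynomial-time and logarithmic-space bounds are known for languages with data comparisons [11] and with arithmetic [12]. These results do not locate the boundary of linear time.

Using Ramsey's theorem to make an algorithm depend only on order is due to Yao [13] and to Moran, Snir and Manber [14]. The rank argument for Proposition 1 follows Alon [15], and the dyadic decomposition for Theorem 3(c) is that of range searching [20].

The closest work to Theorem 2 is that of Bergsträßer et al. [16], who decide whether a relation in linear arithmetic has an *infinite* clique. We need arbitrarily large finite configurations, and their size. The two questions differ: on $\mathbb N^2$, the second filter of Example 2 is exponential, but has no infinite induced matching by Dickson's lemma. Tomon [18] studies Ramsey bounds for semilinear graphs in terms of their number of vertices. Our proof extracts fast-growing subsequences, as Bukh and Matoušek [17] do, and removes inequalities in rounds, as in the synthesis of lexicographic ranking functions [19].

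## 6 Conclusion

The linear bound stated for cpSPARQL needs a restriction on filters, unless triangles can be detected in linear time. In the test model, that restriction is exactly finite width. Under it, the bound extends well beyond cpSPARQL, to nested and negated tree-shaped constraints. For linear arithmetic the restriction is decidable, and it can be relaxed at a polylogarithmic cost.

We have not shown that intermediate filters need superlinear time on a word RAM, nor that their growth is always $\Theta(w^s)$ for an integer $s$. Disconnected constraints and exported variables also remain to be classified.

## Appendix A: Proofs

### A.1 Evaluation with representative lists

Fix a relation $K\subseteq A\times B$. A list $Y'$ drawn from $Y\subseteq B$ *represents* $Y$ if every $a$ related to a member of $Y$ is related to a member of $Y'$. A member of a list is *redundant* if the other members represent the list. Representation is transitive and is preserved by unions.

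**Lemma 1 (Evaluation).** Suppose that the templates of $\mathcal F$ have width at most $h$. Suppose also that, for their cuts, redundancy in lists of length at most $h+1$ can be tested in time $\tau\ge1$. Then $L(\mathcal F)$ can be evaluated in time $O(|G|\times|R|\times h^{O(1)}\tau)$.

*Proof.* In a list without redundant members, each member $b$ has some $a_b$ related to it and to no other member. These pairs form an induced matching, so the list has length at most $h$.

To insert an element into such a list, append it and scan the list once, deleting each member that is redundant when it is reached. A deletion cannot make a retained member redundant. The result is therefore irredundant, after at most $h+1$ tests. Tuples of values are stored as tuples of terms.

We process constraints from the innermost outwards, marking the terms that satisfy each. Negation complements the marks. Consider one constraint, and root its tree at $x$.

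Let $M_z(u)$ be the set of value tuples of the matches of the subtree of $z$ that send $z$ to $u$, ignoring the filter. For $z\ne x$ with parent edge $e$, put

$$N_z(u)=\bigcup\{M_z(u') : \langle u,u'\rangle\in[\![R_e]\!]_G\},$$

where the relation is reversed if $e$ points towards the head. Then

$$M_z(u)=\{val(u)\}\times\prod_{y\text{ child of }z}N_y(u).$$

We compute, bottom-up, a list representing each $N_z(u)$ for the cut $K_e$.

Substituting the lists of the children in this product gives $h^{O(1)}$ tuples that represent $M_z(u)$. Indeed, take a full assignment in $K$ and replace its components for the children one at a time. At each replacement, the rest of the assignment is a tuple on the head side of that child's cut, so a suitable representative exists. The same argument shows that $u$ satisfies the constraint exactly when the substituted product for $M_x(u)$ meets $K$.

To obtain $N_z$ from $M_z$, take an automaton with $\epsilon$-transitions for $R_e$, of linear size, with initial state $q_0$ and final state $q_f$. Nested constraints count as single symbols, since their marks are known. Its product with $G$ has $O(|G|)$ vertices and arcs per symbol. Moreover, $\langle u,u'\rangle\in[\![R_e]\!]_G$ if and only if $(u',q_f)$ is reachable from $(u,q_0)$.

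Place the representatives of $M_z(u')$ at $(u',q_f)$. Process the strongly connected components in reverse topological order. The list of a component is built by inserting its own tuples and those in the lists of its successors. The list at $(u,q_0)$ then represents $N_z(u)$. Each vertex and arc costs $h^{O(1)}\tau$.

Every symbol of $R$ belongs to one automaton, so these costs add up to the stated bound. A final search in the product for the outermost expression gives the answers. ∎

*Proof of Theorem 1(a).* Here $h$ is a constant. The filters and the redundancy relations for lists of length at most $h+1$ form a finite list of relations on $D$. Apply Lemma 1 with $\tau=1$. ∎

### A.2 The reduction from batch reachability

Fix an edge $e$ of a template. Call $\sigma_1,\dots,\sigma_n\in K$ a *separating family* if either

- $e$ lies on a cycle of $T$, with directions ignored; or
- $e$ is a bridge, and combining $\sigma_i$ on the head side with $\sigma_j$ on the far side gives a member of $K$ only when $i=j$.

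A template of infinite width has an edge with separating families of every length. For an edge on a cycle, all the $\sigma_i$ may be equal.

**Lemma 2 (Reduction).** There is a fixed expression $R\in L(\{\Theta\})$ such that, given a separating family of length $n$, batch reachability with $n$ pairs reduces in linear time to the evaluation of $R$. The triples constructed do not depend on the family.

*Proof.* Create a term $(z,i)$ with value $\sigma_i(z)$ for each variable $z$ and each $i\le n$. All other terms receive one fixed value $d_0$. The triples are:

- $\langle s,\mathtt{arc},t\rangle$ for each arc $(s,t)$ of the digraph;
- $\langle(y,i),p_{e'},(z,i)\rangle$ for each edge $e'=(y,z)$ other than $e$;
- $\langle s_i,\mathtt{in},(y,i)\rangle$ and $\langle t_i,\mathtt{out},(z,i)\rangle$, where $e=(y,z)$;
- $\langle\mathtt{root},\mathtt{go},(x,i)\rangle$.

Let $\psi$ be the instance with $R_{e'}=\mathtt{next}{::}p_{e'}$ and

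$$R_e=\mathtt{next}^{-1}{::}\mathtt{in}\,/\,(\mathtt{next}{::}\mathtt{arc})^*/\,\mathtt{next}{::}\mathtt{out}.$$

Evaluate $R=\mathtt{next}{::}\mathtt{go}/\mathtt{self}{::}[\psi]$ from `root`.

Every match sends each variable $z$ to some $(z,i)$, and the index is constant on each component of $T-e$. If $e$ is not a bridge, there is only one component. If it is a bridge, the filter forces the two indices to agree. Hence $(x,i)$ is an answer exactly when $t_i$ is reachable from $s_i$. ∎

### A.3 Lower bounds for test algorithms

*Proof of Theorem 1(b).* Let $k$ be the largest arity of a test of the algorithm. In a separating family, colour each tuple $i_1<\dots<i_k$ by the outcomes of all tests on arguments chosen among $d_0$ and the values $\sigma_{i_l}(z)$. Arguments are identified by $l$ and $z$, so there are finitely many colours.

Subfamilies of separating families are separating. By Ramsey's theorem, there are monochromatic separating families of every length. One colour occurs for infinitely many lengths, and hence for all.

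Take a family of this colour and of length $n+k$, and use only its first $n$ members. The indices in any test can be completed to a $k$-tuple with unused members. The outcome of a test is therefore given by a fixed finite table, from the variables of its arguments and the order type of their indices, including ties.

Run the algorithm on the graph of Lemma 2, answering each test from this table in constant time. This is a correct run on an actual input, although its values are never constructed. It solves batch reachability within the stated time. ∎

*Proof of Theorem 1(c).* Take such a family of length $2n+1$. Use the graph of Lemma 2 for a digraph with one vertex and $n$ pairs. It has $\Theta(n)$ triples.

For a permutation $\pi$ of $\{1,\dots,n\}$, change the valuation. The head side of copy $i$ takes its values from $\sigma_{2i}$, and the far side of copy $j$ takes its values from $\sigma_{2\pi(j)}$. Every $(x,i)$ is then an answer.

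For each test in the run, record the order type of the indices of the assignments supplying its arguments. There are at most $c$ possibilities per test, for a constant $c$, and the record determines the run.

For every $j$, some test involves both the far side of copy $j$ and the head side of copy $\pi(j)$. Otherwise, we could raise the index on that far side from $2\pi(j)$ to $2\pi(j)+1$ without changing the record. The output would be unchanged, although $(x,\pi(j))$ would cease to be an answer.

The ties in the record therefore determine $\pi$. The $n!$ records are leaves of a tree of branching at most $c$, so one has length $\Omega(n\log n)$. ∎

### A.4 Induced matchings of particular filters

*Proof of Proposition 1.* Order an induced matching so that $f(a_1)\le\dots\le f(a_n)$, or arbitrarily if there is no comparison. For $i<j$, the pair $(a_i,b_j)$ satisfies the comparison and the one-sided conditions. It must therefore violate a disequality.

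Code the finitely many values involved by distinct rationals. The matrix with entries

$$\prod_{l=1}^q\bigl(f_l(a_i)-g_l(b_j)\bigr)$$

is triangular with a nonzero diagonal. Expanding the product shows that its rank is at most $2^q$. Hence $n\le2^q$.

For the union, the matched pairs lying in $K$ form an induced matching of $K$, and the others form one of $K'$. ∎

*Proof of Proposition 2.* The pairs $(a,a)$ in which all coordinates are powers of 8 form an induced matching. This gives $\Omega(w^s)$.

Conversely, divide an induced matching into $O(w^s)$ classes according to the numbers $\lfloor\log_2b_l\rfloor$. Consider pairs $(a,b)$ and $(a',b')$ in one class. If all $a_l/b_l$ lie in $[\frac12,2]$, then all $a_l/b'_l$ lie in $[\frac14,4]$, so $W_s(a,b')$ holds. A class thus has at most one pair of this kind.

Now fix $l$ and one of the intervals $[\frac14,\frac12]$ and $[2,4]$. Suppose that three pairs of a class have their $l$-th ratio in this interval, with $b_l\le b'_l\le b''_l<2b_l$. The denominators that put the ratio for $a'_l$ in this interval form a range $[t,2t]$ containing $b'_l$. This range also contains $b_l$ or $b''_l$, a contradiction. Hence each class has at most $1+4s$ pairs. ∎

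### A.5 Chains and directions

We prepare the proof of Theorem 2. Write the inequalities of $K$ as $\alpha_k(a)+\beta_k(b)+c_k\ge0$, for $k\le r$. Over the integers, the negation of such an inequality has the same form. From now on, $z=(a,b)$ and $z'=(a',b')$ denote vectors.

A *profile* consists of three truth assignments $\pi_<,\pi_=,\pi_>$ to the inequalities, such that the formula is true under $\pi_=$ and false under the other two. Its *system* consists of the $4r$ inequalities stating that the truth values are $\pi_=$ at $(a,b)$ and $(a',b')$, $\pi_<$ at $(a,b')$, and $\pi_>$ at $(a',b)$. Each has the form

$$\varphi(z,z')=f_\varphi(z)+g_\varphi(z')+c_\varphi\ge0,$$

with $f_\varphi,g_\varphi$ integer linear forms. Put $\delta_\varphi=f_\varphi+g_\varphi$. Each $\delta_\varphi(z)$ is one of the expressions $\pm(\alpha_k(a)+\beta_k(b))$.

For any set $S$ of such inequalities, a *chain* is a sequence of integer vectors with $\varphi(z_i,z_j)\ge0$ for all $\varphi\in S$ and $i<j$. A *loop* is an integer vector with $\varphi(z,z)\ge0$ for all $\varphi\in S$. The empty system has loops.

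A chain of length at least 2 for a profile is an induced matching. Conversely, colour the pairs of an induced matching by their four truth assignments. Ramsey's theorem gives:

> **(R)** For every $n$, each sufficiently long induced matching contains a chain of length $n$ for some profile.

A *direction* of $S$ is an integer vector $p$ that meets one of the following conditions for all $\varphi\in S$, and *settles* at least one $\varphi$.

| Kind | Condition | Settles $\varphi$ when | Weight $\omega_i$ |
|---|---|---|---|
| flat | $\delta_\varphi(p)\ge0$ | $\delta_\varphi(p)>0$ | $1$ |
| arithmetic | $\delta_\varphi(p)=0$ and $g_\varphi(p)\ge0$ | $g_\varphi(p)>0$ | $i$ |
| rising | $(g_\varphi(p),f_\varphi(p))\ge_{lex}(0,0)$ | the pair is nonzero | $B^i$ |
| falling | $(f_\varphi(p),g_\varphi(p))\ge_{lex}(0,0)$ | the pair is nonzero | $B^{n-i}$ |

Here $1\le i\le n$, and $B$ is an integer larger than all $|f_\varphi(p)|$ and $|g_\varphi(p)|$. These are sign conditions on integer linear forms, so a real solution yields an integer one. To *peel* $S$ is to delete the inequalities settled by a direction.

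**Lemma 3 (Building chains).** If repeated peeling turns $S$ into a system with a loop, then $S$ has chains of every length $n$, with entries of size $2^{O(n)}$. If only flat and arithmetic directions are used, the entries can be taken of size $n^{O(1)}$ and computed in time $O(n)$.

*Proof.* For $i<j$, the number $\omega_if_\varphi(p)+\omega_jg_\varphi(p)$ is at least 1 when $\varphi$ is settled, and is 0 otherwise.

Let $(z_i)$ be a chain of the peeled system, with entries of absolute value at most $N$. For a constant $C$, every $\varphi\in S$ satisfies $\varphi(z_i,z_j)\ge-C(N+1)$. Hence the vectors $z_i+C(N+1)\omega_ip$ form a chain of $S$.

Start with $n$ copies of the loop and undo the peelings, of which there are at most $|S|$. Each multiplies the bound $N+1$ by $O(\max_i\omega_i)$. ∎

### A.6 Systems that cannot be peeled

Throughout this subsection, $S$ has no loop and no flat direction. Put

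$$\|z\|=\max_\varphi\max(|f_\varphi(z)|,|g_\varphi(z)|),\qquad |\delta(z)|=\max_\varphi|\delta_\varphi(z)|,\qquad c=\max_\varphi|c_\varphi|.$$

We work modulo the common kernel of the forms, so that $\|\cdot\|$ is a norm on a finite-dimensional space. We need two facts.

**(F1)** Any two members of a chain are at distance at least 1.

Indeed, their distance is an integer, and distance 0 would give a loop.

**(F2)** There is $C_0\ge1$ such that, for every chain $z,z'$ and every $z_0$,

$$|\delta(z_0)|\le C_0\,(1+\|z-z_0\|+\|z'-z_0\|).$$

Since there is no flat direction, every nonzero vector in the image of $(\delta_\varphi)_{\varphi\in S}$ has a negative coordinate. By compactness, there is $\varepsilon>0$ with $\min_\varphi\delta_\varphi(z_0)\le-\varepsilon|\delta(z_0)|$ for all $z_0$. On the other hand, $\varphi(z,z')\ge0$ gives $\delta_\varphi(z_0)\ge-c-\|z-z_0\|-\|z'-z_0\|$. This proves (F2).

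**Lemma 4 (Chains at one scale).** Suppose that $S$ also has no arithmetic direction. Then the chains along which each $\lfloor\log_2(1+|\delta_\varphi(z_i)|)\rfloor$ is constant have bounded length.

*Proof.* We first show that there is $C_1$ such that every chain $z,z'$ satisfies

$$\|z'-z\|\le C_1(1+|\delta(z)|+|\delta(z')|).$$

Otherwise, take chains for which the ratio of the two sides tends to infinity. A subsequence of the vectors $(z'-z)/\|z'-z\|$ converges to a unit vector $p$, and $\delta_\varphi(p)=0$ for all $\varphi$. Since

$$g_\varphi(z'-z)=\varphi(z,z')-\delta_\varphi(z)-c_\varphi\ge-|\delta(z)|-c,$$

we also have $g_\varphi(p)\ge0$. Finally, $\|p\|=1$ and $f_\varphi(p)=-g_\varphi(p)$, so some $g_\varphi(p)$ is positive. This yields an arithmetic direction, a contradiction.

Now take a chain as in the statement, and put $\Delta=1+\max_i|\delta(z_i)|$. Then $1+|\delta(z_i)|\ge\Delta/2$ for every $i$, and the chain lies in a ball of radius $2C_1\Delta$.

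This ball can be covered by a bounded number of sets of diameter $\Delta/(8C_0)$. If the chain is longer than that number, two members $z_i,z_j$ with $i<j$ lie in the same set. Applying (F2) with $z_0=z_i$ gives

$$\Delta/2-1\le C_0+\Delta/8.$$

Hence $\Delta$ is bounded. The chain then lies in a ball of bounded radius, and (F1) bounds its length. ∎

**Lemma 5 (Chains at all scales).** Suppose that $S$ has no loop and no flat, rising or falling direction. Then its chains have bounded length.

*Proof.* Let $\Lambda$ be the set of forms $f_\varphi,g_\varphi$. For each subset $\Lambda'$, the map $z\mapsto(\lambda(z))_{\lambda\in\Lambda'}$ has a linear section on its image. Let $C_2$ bound the norms of these finitely many sections, with the maximum norm on the image. Fix $L>\max(2,\,C_2,\,c+3C_0)$, and suppose that there are arbitrarily long chains.

*Step 1: a fast-growing subchain.* Any set of diameter $\rho$ can be split into a bounded number of parts of diameter at most $\rho/(2L)$. Start from a long chain $X_0$ and repeatedly keep the largest part. This gives as many sets $X_0\supseteq X_1\supseteq\cdots$ as we wish, each with at least two points.

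Choose $z_0$ in the last set. In each $X_t$, choose a point at distance at least $\mathrm{diam}(X_t)/2$ from $z_0$. These distances are at least 1, and they decrease by a factor of at least $L$ at each step. By the Erdős–Szekeres theorem, many of the chosen points occur in the chain in increasing order of distance, or many occur in decreasing order.

Reversing the chain exchanges $f_\varphi$ with $g_\varphi$, and rising with falling. We may therefore assume that we have an arbitrarily long chain $z_0+\xi_1,z_0+\xi_2,\dots$ with

$$\|\xi_1\|\ge1,\qquad\|\xi_{i+1}\|\ge L\|\xi_i\|.$$

*Step 2: the centre is negligible.* Put $\gamma_\varphi=\delta_\varphi(z_0)+c_\varphi$. By (F2) for the first two members,

$$|\gamma_\varphi|\le(3C_0+c)\|\xi_2\|\le\|\xi_3\|.$$

Discard these two members and renumber. For all $i<j$, we now have

$$\gamma_\varphi+f_\varphi(\xi_i)+g_\varphi(\xi_j)\ge0,\qquad|\gamma_\varphi|\le\|\xi_1\|.\tag{1}$$

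*Step 3: large and small forms.* Colour each pair $i<j$ by recording, for every $\lambda\in\Lambda$, the sign of $\lambda(\xi_j)$ and whether $|\lambda(\xi_j)|\ge L\|\xi_i\|$. By Ramsey's theorem, we can keep four members all of whose pairs have the same colour. Number them 1 to 4. The growth condition and (1) still hold.

Call $\lambda$ *large* if the recorded inequality holds, and *small* otherwise. A form attaining $\|\xi_2\|$ is large. A small form satisfies

$$|\lambda(\xi_j)|<L\|\xi_1\|\le\|\xi_2\|\qquad(j=3,4).$$

Choose $q$ that agrees with $\xi_3$ on all small forms, with $\|q\|\le C_2\|\xi_2\|$, and put $p=\xi_3-q$. Small forms vanish at $p$. A large form satisfies $|\lambda(\xi_3)|\ge L\|\xi_2\|>\|q\|$. It therefore has the same nonzero sign at $p$, $\xi_3$ and $\xi_4$.

*Step 4: a rising direction.* Apply (1) with $i=3$ and $j=4$.

- If $g_\varphi$ is large, then $|g_\varphi(\xi_4)|>2\|\xi_3\|\ge|\gamma_\varphi+f_\varphi(\xi_3)|$. Hence $g_\varphi(p)>0$.
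- If $g_\varphi$ is small and $f_\varphi$ is large, then $|f_\varphi(\xi_3)|>2\|\xi_2\|\ge|\gamma_\varphi+g_\varphi(\xi_4)|$. Hence $g_\varphi(p)=0$ and $f_\varphi(p)>0$.
- If both are small, both vanish at $p$.

Since some form is large, $p$ yields a rising direction, a contradiction. ∎

### A.7 The trichotomy

*Proof of Theorem 2.* Suppose first that the system of some profile can be peeled to one with a loop, using only flat and arithmetic directions. Lemma 3 then gives case 3.

Otherwise, peel the system of each profile with these two kinds of direction for as long as possible. The remaining system has no loop, so Lemma 4 applies to it. Every chain of the original system is a chain of the remaining one.

Divide an induced matching with $w$-bit entries according to the $r$ numbers

$$\lfloor\log_2(1+|\alpha_k(a)+\beta_k(b)|)\rfloor.$$

There are $O(w^r)$ classes. By Lemma 4, the chains within a class have bounded length for each of the finitely many profiles. By (R), each class has bounded size. Thus $h_K(w)=O(w^r)$.

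If the system of some profile can be peeled to one with a loop using all four kinds of direction, Lemma 3 gives $h_K(w)=\Omega(w)$, which is case 2. If none can, peel each system for as long as possible. Lemma 5 and (R) then give case 1.

Consequently, $K$ is unbounded exactly when some profile can be peeled to a system with a loop. It is exponential exactly when flat and arithmetic directions suffice for this.

Both conditions are in NP. Guess the profile and the sign patterns of at most $4r$ directions, and check these patterns by linear programming. The existence of the final loop is an instance of integer programming, which is in NP.

For hardness, let $\chi$ be a propositional formula over the inequalities $a_l\ge1$, for $l\ge1$. The relation $\chi(a)\wedge a_0=b_0$ is exponential if $\chi$ is satisfiable, and empty otherwise. ∎

### A.8 Evaluation on a word RAM

*Proof of Theorem 3(a).* Restrict $D$ to entries of absolute value below $2^w$, where $w=O(\log|G|)$ bounds the input values. By Theorem 2, the width is then $h=\log^{O(1)}|G|$, or $h=O(1)$ if all cuts are bounded.

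It remains to implement the redundancy test of Lemma 1. Given $b_0,\dots,b_t$ with $t\le h$, we must decide whether some $a$ in the restricted domain is related to $b_0$ and to no other $b_i$.

For each $k$, the thresholds $-\beta_k(b_i)-c_k$ divide the range of $\alpha_k(a)$ into at most $h+2$ intervals. Choosing one interval for each $k$ determines all truth values of $K(a,b_i)$. There are at most $(h+2)^r$ choices.

Whether some $a$ realises a choice is a fixed Presburger formula in the endpoints of the intervals and the number $2^w$. By Presburger's quantifier elimination, it is equivalent to a fixed Boolean combination of linear inequalities and congruences. It can thus be evaluated in constant time. Hence $\tau=h^{O(1)}$, and Lemma 1 gives both bounds. ∎

*Proof of Theorem 3(b).* For an exponential cut, Theorem 2 computes a separating family of length $n$ in time $O(n)$, with numbers of $O(\log n)$ bits. For an edge on a cycle, repeat one fixed member of $K$. Apply Lemma 2.

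With one edge, two variables and $d=1$, write the induced matching as $(a_i,b_i)$. The $a_i$ are pairwise distinct, and so are the $b_i$. The terms $(z,i)$ occur only as objects, so they can be replaced by the corresponding literals. A coincidence $a_i=b_j$ is harmless, because `in` and `out` are different predicates. ∎

*Proof of Theorem 3(c).* Process the constraints from the innermost outwards. For one constraint, build the product digraph of Lemma 1. Write the filter as a disjunction of at most $2^r$ conjunctions, each consisting of $r$ inequalities $\beta(b)\le\alpha(a)$ with $\alpha,\beta$ affine. Treat the conjunctions separately.

For each inequality, replace the numbers $\alpha(val(u))$ and $\beta(val(u))$ by their ranks in a common sorted list. A rank $t$ is at most $s$ exactly when it lies in one of the $O(\log|G|)$ dyadic intervals partitioning $[0,s]$. Each rank also lies in $O(\log|G|)$ dyadic intervals.

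Add a vertex for each $r$-tuple $J$ of dyadic intervals used below. Add an arc from $(u',q_f)$ to $J$ whenever $J$ contains the $\beta$-ranks of $u'$. For each term $u$, ask whether $(u,q_0)$ reaches $J$, for every $J$ in the product of the partitions given by its $\alpha$-ranks.

The term $u$ satisfies the constraint exactly when one of these pairs is connected, for one of the conjunctions. Over all constraints, the instances have total size $O(|G|\times|R|\times\log^{O(1)}|G|)$, and they can be built within a further polylogarithmic factor. Since $\gamma\ge1$, the bound follows. ∎
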